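\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tz}{\widetilde z}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\head}[1]{\par\vspace{5pt}\noindent\textbf{#1}}

\title{When Is Momentum Necessary in Reinforcement Learning\\
with Verifiable Rewards? An Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent theory shows that momentum with a long memory improves reinforcement
learning with verifiable rewards (RLVR) at a fixed learning rate. This leaves
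open whether tuning the learning rate can do the same job. We prove that it
cannot, and that the gap can be exponential. We study GRPO on $n$ prompts that
share parameters and transfer positively to one another, with initial success
probabilities as small as $e^{-D}$. For a small learning rate $\eta$ and momentum
coefficient $\beta$, let $\rho=\eta/(1-\beta)$. We show that $N$ rollouts change
the log-odds of success by $O(\log(nN)+\sqrt{\rho/n})$. For large $\rho$, the
order $\sqrt{\rho/n}$ is attained on every prompt that a chain of transfers
connects to a prompt of moderate difficulty. Long memory therefore solves all
these prompts with $\mathrm{poly}(n,D)$ rollouts, while $\beta=0$ needs
exponentially many in $D$. We then give a log-linear problem on which the
exponential lower bound holds for every nonnegative learning-rate rule and every
batch size, including with the preconditioners of RMSProp and AdaGrad. On this
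problem, with minibatches of $B$ prompts, the cost falls from $e^{\Omega(D)}$ to
$\widetilde O(nD)$ groups of rollouts when the memory $1/(1-\beta)$ crosses
$\widetilde\Theta(nD/B)$.
\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards (RLVR) trains a language model on
its own responses, which a verifier marks as correct or incorrect. A standard
algorithm, GRPO~\cite{shao,dapo}, samples a group of responses to a prompt and
moves toward those that beat the group average. A group that is entirely wrong
or entirely right contributes no gradient. A hard prompt must therefore be
improved through the parameters it shares with easier prompts, and those prompts
stop contributing once they are solved.

Whether the optimizer matters for this process is disputed. Mukherjee et
al.~\cite{mukherjee} found no consistent benefit from conventional momentum.
Wang et al.~\cite{wang} then identified $\rho=\eta/(1-\beta)$ as the parameter
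that governs an exponential moving average (EMA) of gradients with coefficient
$\beta$ and learning rate $\eta$. They also improved language models using a
memory longer than the training run. Their theory concerns natural policy
gradient on a single prompt. In that model, a larger learning rate without
momentum reproduces the exact-gradient gain, and the variance reduction they
prove is at most a factor of two. \emph{Can momentum make RLVR learn something
that a tuned optimizer without momentum cannot learn at a comparable cost?}

We answer this question for sampled GRPO with many prompts and shared
parameters. The momentum buffer keeps applying the gradients of solved prompts.
This carries related hard prompts into the range where they produce gradients of
their own, which enter the buffer in turn. We make three contributions.

\head{An exponential gain under positive transfer.}
For every policy satisfying a positive-transfer condition, we prove that
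small-step training with $N$ rollouts on $n$ prompts changes each log-odds by
$O(\log(nN)+\sqrt{\rho/n})$ (Theorem~\ref{thm:limit}). For large $\rho$, a gain of
order $\sqrt{\rho/n}$ is attained on all prompts reachable by transfer
(Theorem~\ref{thm:solve}). The cost of solving a prompt with initial success
probability $p_0$ thus drops from a power of $1/p_0$ to a power of $\log(1/p_0)$.

\head{A lower bound against arbitrary tuning.}
We construct a log-linear problem with $p_0\ge e^{-D}/2$ on which momentum-free
training stays at accuracy $O(\log n/n)$ for $e^{\Omega(D)}/n$ rollouts
(Theorem~\ref{thm:lower}). The learning rate may be unbounded, and it may be
chosen after seeing the batch and with full knowledge of the problem. Batch sizes
and curricula are unrestricted, and the usual coordinatewise preconditioners are
allowed. EMA with two constant hyperparameters solves every prompt of the same
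problem using $\widetilde O(nD)$ groups.

\head{A threshold for the memory.}
The lower bound extends to EMA and Adam with short memory. On our problem, the
transition from exponential to polynomial cost occurs when the memory spans $D$
passes over the prompt set, up to logarithmic factors
(Corollary~\ref{cor:threshold}).

\section{Related work}
\noindent\textbf{Momentum in RLVR.}
We take the parameter $\rho$ and the regime in which memory is comparable to the
run length from Wang et al.~\cite{wang}. Like them, we control sampling noise with
an auxiliary path and a stopped martingale. Chen et al.~\cite{apg} prove a
polynomial acceleration for tabular policy gradient with exact gradients and
Nesterov momentum. Extrapolating weights along an RLVR trajectory, another use of
past updates, is studied empirically in~\cite{linear}.

\head{Hard prompts and transfer.}
Mousavi-Hosseini and Erdogdu~\cite{barrier} show that, under a margin condition
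alone, going beyond the support of the base model can require exponentially many
reward queries for any algorithm. Our transfer condition is additional structure,
under which the barrier depends on the optimizer. Huang et al.~\cite{huang} show
that gaps between difficulty levels cause long plateaus for policy gradient.
Cheng et al.~\cite{cheng} express transfer under gradient flow through feature
overlaps. The work~\cite{blind} proves a waiting time of order $1/p_0$ for GRPO,
assuming that other prompts move the log-odds by a bounded amount. It obtains
$\log(1/p_0)$ by replaying a stored correct answer. We determine the movement
caused by other prompts, and obtain a polylogarithmic cost without stored answers.

\head{Momentum in supervised learning and stochastic optimization.}
The closest mechanism is due to Jelassi and Li~\cite{jelassi}. They show that
past gradients of large-margin examples keep amplifying a shared feature after
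those examples are fitted. This gives a generalization gap over full-batch
gradient descent with learning rate $\widetilde O(1)$. The idea that momentum
reuses the gradients of fitted examples is theirs. We propagate this effect along
chains of prompts under on-policy sampling, and prove that no learning-rate rule
can substitute for it. Other analyses find little benefit from momentum at small
batch sizes or learning rates~\cite{kidambi,marginal}, or polynomial gains on
quadratic problems~\cite{bollapragada,bordelon}. We know of no earlier exponential
separation in sample complexity between momentum and arbitrarily tuned
momentum-free training in RLVR.

\section{Preliminaries}
\label{sec:setting}
This section defines the transfer condition and the algorithm. We write
$u^\pm=\max\{\pm u,0\}$. Norms are Euclidean, and $\widetilde O$ hides factors
polylogarithmic in the problem parameters and the inverse failure probability.

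\subsection{Model and parameterization}
\noindent\textbf{Basic setup.}
Each prompt $i\in\{1,\ldots,n\}$ has finitely many responses $y$, with
deterministic rewards $r(i,y)\in\{0,1\}$ taking both values. The policy
$\pi_\theta(y\mid i)$ is positive and continuously differentiable in a
finite-dimensional vector $\theta$. The success probability, its log-odds, and
the accuracy are
\[
 p_i(\theta)=\sum_y\pi_\theta(y\mid i)r(i,y),\qquad
 z_i(\theta)=\log\frac{p_i(\theta)}{1-p_i(\theta)},\qquad
 J(\theta)=\frac1n\sum_{i=1}^np_i(\theta).
\]

\head{Transfer between prompts.}
The effect of one prompt's gradient on another is described by
\[
 K_{ji}=\inf_{\theta,\theta'}\langle\nabla z_j(\theta),\nabla z_i(\theta')\rangle,
 \qquad
 \overline K_{ji}=\sup_{\theta,\theta'}
 |\langle\nabla z_j(\theta),\nabla z_i(\theta')\rangle|.
\]
\begin{assumption}[Positive transfer]
\label{ass:transfer}
There are $0<\alpha\le\Delta$, $0\le\kappa\le\alpha/4$ and $\sigma\ge0$ such that
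the following hold for every prompt $j$.
\begin{enumerate}
\item[(a)] For all $\theta$, correct $y$ and incorrect $y'$,
\[
 \|\nabla z_j(\theta)\|\le1,\qquad
 \|\nabla\log\pi_\theta(y\mid j)-\nabla\log\pi_\theta(y'\mid j)
   -\nabla z_j(\theta)\|\le\sigma.
\]
\item[(b)] $K_{jj}\ge\alpha$, $\ \sum_i\overline K_{ji}\le\Delta$, and
$\ \sum_iK_{ji}^-\le\kappa$.
\end{enumerate}
\end{assumption}
Here $\Delta$ bounds the total influence on a prompt, and $\Delta=n$ is always
valid. The parameter $\kappa$ bounds interference, and $\sigma$ bounds the noise
caused by differences among responses with the same reward.

For example, consider a log-linear policy
$\pi_\theta(y\mid i)\propto\pi_{\rm base}(y\mid i)e^{\langle\phi(i,y),\theta\rangle}$.
Then $\nabla z_i(\theta)$ is a convex combination of the differences
$\phi(i,y)-\phi(i,y')$ between correct and incorrect responses. If these have norm
at most one, (a) holds with $\sigma=2$, and with $\sigma=0$ when each prompt has
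two responses. Part (b) can be checked on inner products of these differences.
Neither check involves $\pi_{\rm base}$, so the initial difficulties are arbitrary.

\head{Reachable prompts.}
Starting from the prompts of moderate difficulty at the initial parameter
$\theta_0$, define
\[
 S_0=\{i:|z_i(\theta_0)|\le1\},\qquad
 S_{k+1}=S_k\cup\Big\{j:z_j(\theta_0)\le1,\ \sum_{i\in S_k}K_{ji}^+\ge\alpha\Big\}.
\]
The set $S_0$ may consist of one prompt. No prompts of intermediate difficulty
are required.

\subsection{Training dynamics}
\noindent\textbf{GRPO.}
A \emph{group} for prompt $i$ consists of $G\ge2$ independent responses, or
\emph{rollouts}, $y_1,\ldots,y_G$ from $\pi_\theta(\cdot\mid i)$. If $k$ of them
are correct, the standard deviation of their rewards is
$w=\sqrt{k(G-k)}/G\le1/2$. The group is \emph{mixed} if $w>0$. Its gradient is then
\[
 \frac1G\sum_{b=1}^G\frac{r(i,y_b)-k/G}{w}\,\nabla\log\pi_\theta(y_b\mid i),
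\]
and otherwise it is zero. At step $t$, we draw $B$ prompts independently and
uniformly, sample a group for each at $\theta_t$, and let $g_t$ be the average of
their gradients. We make one update per batch, so ratio clipping is inactive. We
use no KL penalty, weight decay or length normalization.

\begin{proposition}[Group gradient]
\label{prop:group}
The gradient of a mixed group is $w\xi$, where $\xi$ is the mean of
$\nabla\log\pi_\theta(y_b\mid i)$ over its correct responses minus the mean over
its incorrect responses. Conditional on the rewards, $\xi$ has mean
$\nabla z_i(\theta)$. For a random group,
\[
 \tfrac14e^{-|z_i(\theta)|}\le\E[w]\le e^{-|z_i(\theta)|/2},\qquad
 \Prob(w>0)\le Ge^{-|z_i(\theta)|}.
\]
\end{proposition}
Appendix~\ref{app:group} contains this standard calculation.

\head{EMA momentum.}
For $\beta\in[0,1)$ and $m_0=0$, we analyze
\begin{equation}
 m_{t+1}=\beta m_t+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t+\eta m_{t+1}.
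 \label{eq:ema}
\end{equation}
This is Polyak's heavy-ball method~\cite{polyak} with constant parameters. It
equals the bias-corrected EMA of~\cite{wang} with the warm-up schedule
$\eta(1-\beta^{t+1})$. We write $M=1/(1-\beta)$ and $\rho=\eta M$. A run of $T\ge1$
updates uses $N=TBG$ rollouts.

\section{Small learning rates: how far transfer can reach}
\label{sec:small}
Fix a failure probability $\delta\in(0,1)$ and set
\[
 \ell=\log\frac{2nN^2}{\delta},\qquad
 Q=\sqrt{\frac{\rho}{\alpha n}},\qquad
 \nu=\eta\Big(\frac\ell B+\frac1n\Big),\qquad
 \Gamma=\frac\ell\alpha+Q+\nu.
\]
Throughout this section, we impose Assumption~\ref{ass:transfer} and the
learning-rate condition
\begin{equation}
 \frac{\eta\ell}{B}\,\big(\sigma+22\sigma^2n\Gamma\big)\le1.
 \label{eq:small}
\end{equation}
This condition is void when $\sigma=0$. Otherwise it holds once $\eta$ is
inverse-polynomially small in $n$, $\ell$, $\rho$, $\sigma$ and $1/\alpha$.

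We measure each prompt's contribution to the update by scalar weights. Let
$c_i(t)$ be $\eta/B$ times the sum of $w$ over the groups for prompt $i$ at step
$t$. The weight of prompt $i$ stored in the buffer is
\[
 u_i(t)=\sum_{s\le t}\beta^{t-s}c_i(s).
\]
Replacing each $\xi$ by its conditional mean gives an auxiliary path with
$\tth_0=\theta_0$ and
\begin{equation}
 \tth_{t+1}=\tth_t+\frac1M\sum_{s\le t}\beta^{t-s}\sum_ic_i(s)\nabla z_i(\theta_s).
 \label{eq:aux}
\end{equation}

\begin{lemma}[Weight supplied by a prompt]
\label{lem:weights}
With probability at least $1-\delta$,
\[
 \max_{i,\,t<T}u_i(t)\le12Q+16\nu,\qquad
 \max_i\sum_{t<T}c_i(t)\le22\Gamma,\qquad
 \max_{t\le T}\|\theta_t-\tth_t\|\le1,
\]
and every prompt $i$ and interval $I\subseteq\{0,\ldots,T-1\}$ satisfy
\begin{equation}
 \frac{\eta}{8n}\sum_{t\in I}e^{-|z_i(\theta_t)|}-\frac{\eta\ell}B
 \ \le\ \sum_{t\in I}c_i(t)\ \le\
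 \frac{2\eta}{n}\sum_{t\in I}e^{-|z_i(\theta_t)|/2}+\frac{\eta\ell}B.
 \label{eq:window}
\end{equation}
\end{lemma}
\noindent\textbf{Proof sketch.}
A prompt with stored weight $u$ raises its own log-odds at a speed of order at
least $\alpha u/M$. It then spends $O(M/(\alpha u))$ steps in the range where
mixed groups are likely, gaining weight at rate $O(\eta/n)$. The stored weight can
double only if $u^2=O(\eta M/(\alpha n))=O(Q^2)$. Once the log-odds exceed $\ell$,
the prompt supplies nothing more, which bounds its total weight. The total weight
in turn bounds the variance of all the noise in the run. The full argument is in
Appendix~\ref{app:weights}.

\subsection{Bounded $\rho$ gives a logarithmic gain}
\begin{theorem}[Limit of transfer]
\label{thm:limit}
For every $\beta\in[0,1)$, with probability at least $1-\delta$,
\[
 \max_{j,\,t\le T}|z_j(\theta_t)-z_j(\theta_0)|
 \le23\Delta\bigg(\frac1\alpha\log\frac{2nN^2}\delta
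 +\sqrt{\frac\rho{\alpha n}}+\nu\bigg).
\]
\end{theorem}
We prove this in Appendix~\ref{app:weights}. For $\eta\le1$ and $\rho\le n$, the
bound is at most $69\Delta\ell/\alpha$. Raising a prompt from log-odds $-D$ to
log-odds zero with probability greater than $\delta$ then requires
\[
 N\ge\sqrt{\delta/(2n)}\;e^{\alpha D/(138\Delta)}.
\]
This covers $\beta=0$. For fixed $\alpha$ and $\Delta$, the cost also remains
exponential in $D$ if $\beta\to1$ with $\rho$ held at any constant. For
$\eta\le1$, avoiding it requires $\rho=\Omega(nD^2)$.

\subsection{Long memory solves every reachable prompt}
\begin{theorem}[Transfer with long memory]
\label{thm:solve}
Let $R\ge1$ be an integer, let $D\ge1$, and suppose $z_j(\theta_0)\ge-D$ for all
$j\in S_R$. Take $\beta\ge1/2$ and $T=\lfloor M/2\rfloor$. With $C=10^7$, assume
\begin{equation}
 H:=\frac{\alpha^{3/2}}{\Delta}\sqrt{\frac\rho n}\ge CRD,\qquad
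 \kappa\le\frac{\alpha^2}{C\Delta R},\qquad
 \nu\le\frac H{C\alpha}.
 \label{eq:conditions}
\end{equation}
Then, with probability at least $1-\delta$, every $j\in S_R$ satisfies
$z_j(\theta_T)\ge10^{-5}H$.
\end{theorem}
Appendix~\ref{app:solve} gives the proof, in which we have not optimized
constants. The main step is a converse to Lemma~\ref{lem:weights}. The upper bound
on stored weights limits the speed of every log-odds. A prompt therefore cannot
pass from unsolved to solved without supplying weight of order $\alpha Q/\Delta$.
At least half of this weight stays in the buffer until time $T$, and it drives the
next set of prompts. For fixed $\alpha$ and $\Delta$, Theorems~\ref{thm:limit}
and~\ref{thm:solve} determine the gain to be $\Theta(\sqrt{\rho/n})$ once this
quantity dominates $\ell$ and $RD$.

\begin{corollary}[Polynomial rollout complexity]
\label{cor:cost}
Let $R$, $D$ and $\kappa$ be as in Theorem~\ref{thm:solve}. Let $B\le n$,
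$\epsilon\in(0,1)$ and $H_\epsilon=RD+\log(1/\epsilon)$. There are constant $\eta$
and $\beta$ such that, with probability at least $1-\delta$, the final iterate
of~\eqref{eq:ema} has $p_j\ge1-\epsilon$ for all $j\in S_R$, using
\[
 N=\widetilde O\bigg(G\Big[\frac{\Delta^2}{\alpha^2}\,nH_\epsilon
 +\frac{\sigma^2\Delta^3}{\alpha^5}\,n^2H_\epsilon^3\Big]\bigg)
\]
rollouts.
\end{corollary}
The bound has no explicit dependence on the number of parameters or responses,
and it holds with $B=1$ and $G=2$. The hyperparameters do not depend on which
prompts help which, or on their individual difficulties.

The conclusion of Theorem~\ref{thm:solve} also holds for a held-out prompt $j$
with $\|\nabla z_j\|\le1$, $z_j(\theta_0)\ge-D$, $\sum_{i\in S_R}K_{ji}^+\ge\alpha$
and $\sum_iK_{ji}^-\le\kappa$. Exchanging its correct and incorrect responses
shows that a held-out prompt with the opposite alignment ends with log-odds at most
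$-10^{-5}H$. Long memory thus amplifies negative transfer as well.

\section{Arbitrary learning rates: tuning cannot replace memory}
\label{sec:lower}
Theorem~\ref{thm:limit} does not rule out large steps. If one easy prompt helps
one hard prompt, a single long step can solve both. We now show that long steps
fail when transfer has to branch.

\head{The tree problem.}
Fix $D\ge1$. The prompts are the $n=2^{R+1}-1$ vertices of a complete binary tree
of depth $R\ge1$. Attach one dangling edge to the root and two to each leaf, so
that each vertex meets three edges. There is one parameter $\theta_f$ for each
edge $f$, and all parameters start at zero. Each prompt has an incorrect response
with logit zero and a correct response with logit
\[
 z_i(\theta)=-b_i+\frac1{\sqrt3}\sum_{f\ni i}\theta_f,\qquad
 b_i=\begin{cases}0&\text{if $i$ is the root},\\
 D/2&\text{if $i$ is a left child},\\
 D&\text{if $i$ is a right child}.\end{cases}
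\]
We have $K_{ii}=1$, $K_{ij}=1/3$ for adjacent vertices, and $K_{ij}=0$ otherwise.
Assumption~\ref{ass:transfer} holds with $\alpha=1/3$, $\Delta=2$ and
$\kappa=\sigma=0$. The set $S_R$ contains every prompt.

\head{Optimizers with limited memory.}
We allow an optimizer to choose each batch size in $\{1,\ldots,B\}$, and when to
stop, from the past. Its step $d_t=\theta_{t+1}-\theta_t$ may depend on the
problem, on private randomness, and on all samples up to and including step $t$.
We impose only the following restrictions.

\begin{definition}
\label{def:memory}
An optimizer is \emph{coordinatewise with memory $M\ge0$} if, along every history
and for all coordinates $f,f'$ and steps $s\le t$:
\begin{enumerate}
\item[(i)] If $g_{0,f},\ldots,g_{t,f}$ are all nonnegative, then $d_{t,f}\ge0$.
If they are all zero, then $d_{t,f}=0$.
\item[(ii)] If $g_{k,f}=g_{k,f'}$ for all $k\le t$, then $d_{t,f}=d_{t,f'}$.
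\item[(iii)] If $g_{s,f}=\cdots=g_{t,f}=0$, then
$\sum_{k=s}^t|d_{k,f}|\le M|d_{s,f}|$.
\end{enumerate}
\end{definition}
Condition (iii) says that a coordinate receiving no gradient travels at most $M$
times its current step.

\begin{proposition}[Memory of standard optimizers]
\label{prop:memory}
The following optimizers are coordinatewise.
\begin{enumerate}
\item[(a)] With memory $0$: SGD, normalized or clipped SGD, signSGD, AdaGrad and
RMSProp, with any rule for choosing nonnegative learning rates.
\item[(b)] With memory $1/(1-\beta)$: EMA, with or without bias correction, with
nonincreasing learning rates.
\item[(c)] With memory $2/(1-\beta_1)$: Adam~\cite{adam} with
$0<\beta_1\le\beta_2<1$ and nonincreasing learning rates.
\end{enumerate}
\end{proposition}

\begin{theorem}[Exponential cost of short memory]
\label{thm:lower}
Run a coordinatewise optimizer with memory $M$ on the tree problem, using at most
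$N\ge1$ rollouts. If $M=0$, then for every $B$ and $G$, and even if the optimizer
chooses which prompts to sample,
\[
 \E\Big[\max_tJ(\theta_t)\Big]\le\frac{2R+1}n+2Ne^{-D/8}.
\]
If prompts are sampled uniformly and $25B\lceil M/D\rceil\log(eG)\le n$, then
\[
 \E\Big[\max_tJ(\theta_t)\Big]\le\frac5{\sqrt n}+2Ne^{-D/8}.
\]
\end{theorem}
\noindent\textbf{Proof sketch.}
By the time either child of a prompt can produce a mixed group, that prompt is
solved and produces none. The two children become trainable at different
positions along the direction it supplied. An optimizer without memory can stop at
one of these positions, but it has no gradient with which to move to the other. It
can solve a child by jumping past it, but it then receives no gradient for that
child's descendants. Training therefore follows a single path down the tree. An
optimizer with short memory can visit both positions, but it passes the first too
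quickly to be likely to sample that child. Appendix~\ref{app:lower} proves the
results of this section.

\vspace{5pt}
The prompts left unsolved in this argument keep their initial log-odds, so the
same bounds hold for greedy decoding. Combining the theorem with
Theorem~\ref{thm:solve} locates the required memory.

\begin{corollary}[Memory threshold]
\label{cor:threshold}
Consider the tree problem with $n\ge400$ and $B\le n/(50\log(eG))$.
\begin{enumerate}
\item[(a)] If $M\le nD/(50B\log(eG))$, every coordinatewise optimizer with memory
$M$ needs a budget of at least $e^{D/8}/8$ rollouts to reach expected accuracy
$1/2$.
\item[(b)] There is $M_\star=O\big((nD/B)\log n\,\log(nDG)\big)$ with the following
property. For every $M=1/(1-\beta)\ge M_\star$, some constant $\eta$
makes~\eqref{eq:ema} reach $\min_ip_i\ge0.99$ after $\lfloor M/2\rfloor$ updates,
with probability at least $0.99$. At $M=M_\star$ this uses $\widetilde O(GnD)$
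rollouts.
\end{enumerate}
\end{corollary}
For example, take $D=n$ and constant $B$ and $G$. EMA with long memory then uses
$\widetilde O(n^2)$ rollouts. Optimally tuned SGD and RMSProp need
$e^{\Omega(n)}$, and so does Adam with $(\beta_1,\beta_2)=(0.9,0.999)$ and any
nonincreasing learning rates.

\section{Conclusion}
When prompts transfer positively, momentum can reduce the cost of solving hard
prompts from exponential to polynomial in their difficulty. On the tree problem,
tuning the learning rate, batch size or coordinatewise preconditioner cannot do
the same. The required memory is measured in passes over the prompt set, so a
fixed $\beta$ becomes inadequate as the dataset grows.

Our positive results need weak interference, uniformly over parameters, and we
have not tested this condition on language models. The lower bound concerns GRPO
gradients and the optimizers of Definition~\ref{def:memory}. It does not cover
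weight decay, KL penalties, replay or full-matrix preconditioners. Determining
which of these can replace momentum is a natural next question.

\appendix
\section{Proof of Proposition~\ref{prop:group}}
\label{app:group}
\begin{proof}
Write $p=p_i(\theta)$, $z=z_i(\theta)$ and $s(y)=\nabla\log\pi_\theta(y\mid i)$. In
the gradient of a mixed group, the correct responses have equal coefficients that
sum to $k(G-k)/(G^2w)=w$. Those of the incorrect responses are equal and sum to
$-w$. The gradient is therefore $w\xi$. Conditioning on the rewards gives
\[
 \E[\xi\mid\text{rewards}]=\E[s(y)\mid r=1]-\E[s(y)\mid r=0]
 =\frac{\nabla p}p+\frac{\nabla p}{1-p}=\nabla z.
\]
Since $k$ is binomial, $\E[w^2]=(1-1/G)p(1-p)$. The bound $w\ge2w^2$ and Jensen's
inequality give $p(1-p)\le\E[w]\le\sqrt{p(1-p)}$. The bounds on $\E[w]$ follow from
$e^{-|z|}/4\le p(1-p)\le e^{-|z|}$. Finally, a mixed group contains a response with
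the less likely reward, and $\min\{p,1-p\}\le e^{-|z|}$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:weights} and Theorem~\ref{thm:limit}}
\label{app:weights}
Write $h=\eta/B$ and $\tz_j(t)=z_j(\tth_t)$. Applying the mean value theorem
to~\eqref{eq:aux} gives
\begin{equation}
 \tz_j(t+1)-\tz_j(t)\ge\frac1M\sum_iK_{ji}u_i(t),\qquad
 |\tz_j(t+1)-\tz_j(t)|\le\frac1M\sum_i\overline K_{ji}u_i(t).
 \label{eq:increment}
\end{equation}
Summing geometric series gives
\begin{equation}
 \frac1M\sum_{k<t}u_i(k)=\sum_{s<t}(1-\beta^{t-s})c_i(s),
 \qquad\text{so}\qquad
 u_i(t)+\frac1M\sum_{k<t}u_i(k)=\sum_{s\le t}c_i(s).
 \label{eq:conserve}
\end{equation}
We also use two general facts. First, let $\varphi\ge0$ be even and nonincreasing
on $[0,\infty)$. If $x_1,x_2,\ldots$ are real numbers with pairwise distances at
least $v>0$, then
\begin{equation}
 \sum_k\varphi(x_k)\le2\sum_{k\ge0}\varphi(kv)
 \le2\varphi(0)+\frac1v\int_{\mathbb R}\varphi.
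 \label{eq:separated}
\end{equation}
Second, let $(Y_k)$ be a martingale in a Euclidean space with $Y_0=0$. Suppose its
increments have norm at most $a$, and the sum of their conditional second moments
is at most $b^2$, almost surely. The Bernstein form
of~\cite[Theorem~3.4]{pinelis} states that, for $x>0$,
\begin{equation}
 \Prob\Big(\sup_k\|Y_k\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).
 \label{eq:pinelis}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We define three events of high probability and then argue deterministically on
their intersection. Reveal the groups in order. Within a group, reveal the prompt
and rewards before the responses.

\head{The three events.}
The first event is~\eqref{eq:window}. Fix $i$ and $I$. For a group drawn at step
$t\in I$, let $Z$ equal its $w$ if its prompt is $i$, and zero otherwise. Let $\mu$
be the mean of $Z$ given the earlier groups. Proposition~\ref{prop:group} gives
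\[
 \frac{e^{-|z_i(\theta_t)|}}{4n}\le\mu\le\frac{e^{-|z_i(\theta_t)|/2}}n.
\]
Since $Z\in[0,1]$, we have $e^Z\le1+2Z$ and $e^{-Z}\le1-Z/2$. Hence
$\exp(\sum(Z-2\mu))$ and $\exp(\sum(\mu/2-Z))$ are supermartingales. By Markov's
inequality, $\frac12\sum\mu-\ell\le\sum Z\le2\sum\mu+\ell$ except with probability
$2e^{-\ell}$. Multiplying by $h$ gives~\eqref{eq:window}. The total failure
probability over $i$ and $I$ is at most $2nT^2e^{-\ell}$.

The second event is that, for all $i$ and $t<T$,
\begin{equation}
 c_i(t)>0\quad\Longrightarrow\quad|z_i(\theta_t)|\le\ell.
 \label{eq:visible}
\end{equation}
By Proposition~\ref{prop:group}, it fails with probability at most $Ne^{-\ell}$.

For the third event, define the noise of a mixed group for prompt $i$ at step $t$
as $hw(\xi-\nabla z_i(\theta_t))$. Other groups have zero noise. Given the past,
the prompt and the rewards, the noise has mean zero. Its norm is at most
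$hw\sigma$, because $\xi$ is an average of the differences in
Assumption~\ref{ass:transfer}(a). Let $Y$ be the running sum of these noises, where
a group is included only if the sum of $hw$ up to and including that group is at
most $22n\Gamma$. Inclusion is decided before the responses are revealed, so $Y$ is
a martingale. As $w\le1/2$, we may apply~\eqref{eq:pinelis} with $a=h\sigma/2$ and
$b^2=11h\sigma^2n\Gamma$. By~\eqref{eq:small}, the event $\sup_k\|Y_k\|\le1$ fails
with probability at most $2e^{-\ell}$. If $\sigma=0$, it holds surely.

Since $N\ge2T$, the total failure probability is at most
$(2nT^2+N+2)e^{-\ell}\le\delta$. Assume from now on that all three events hold.
Note also that $\ell\ge\log8>2$.

We prove by induction on $t_0$ that
\begin{equation}
 \|\theta_t-\tth_t\|\le1\quad\text{for all }t\le t_0.
 \label{eq:induction}
\end{equation}
This is true for $t_0=0$. Suppose it holds for some $t_0<T$. Because each $z_i$ is
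$1$-Lipschitz, $|z_i(\theta_t)-\tz_i(t)|\le1$ for $t\le t_0$.

\head{Stored weight.}
Let $U=\max_{i,\,t\le t_0}u_i(t)$. Suppose $U>0$, and choose $i,t$ attaining it.
Let $s\ge0$ be the smallest index such that $u_i(k)>U/2$ for all $s\le k\le t$.
With $u_i(-1)=0$, we have $u_i(s-1)\le U/2$, and therefore
$\sum_{k=s}^tc_i(k)\ge U/2$. For $s\le k\le t$, \eqref{eq:increment} gives
\[
 \tz_i(k+1)-\tz_i(k)\ge\frac{\alpha U/2-\kappa U}M\ge\frac{\alpha U}{4M}.
\]
Applying~\eqref{eq:separated} to $\varphi(x)=e^{-|x|/2}$ yields
\[
 \sum_{k=s}^te^{-|z_i(\theta_k)|/2}\le2\sum_{k=s}^te^{-|\tz_i(k)|/2}
 \le4+\frac{32M}{\alpha U}.
\]
The upper bound in~\eqref{eq:window} now gives $U/2\le8\nu+64Q^2/U$. Solving this
inequality, we obtain
\begin{equation}
 U\le12Q+16\nu.
 \label{eq:stored}
\end{equation}

\head{Total weight.}
Let $W=\max_i\sum_{k\le t_0}c_i(k)$. Suppose $W>0$, and choose $i$ attaining it.
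Let $s$ and $t$ be the first and last steps up to $t_0$ at which $c_i>0$.
By~\eqref{eq:visible}, $\tz_i(t)-\tz_i(s)\le2\ell+2\le3\ell$. Since $u_i(k)=0$ for
$k<s$, \eqref{eq:conserve} gives
\[
 \frac1M\sum_{k=s}^{t-1}u_i(k)=W-u_i(t),\qquad
 \frac1M\sum_{k=s}^{t-1}u_j(k)\le W\quad\text{for all }j.
\]
Summing the first inequality of~\eqref{eq:increment} over $s\le k<t$ shows that
$3\ell\ge\alpha(W-U)-\kappa W$. Using $\kappa\le\alpha/4$ and~\eqref{eq:stored},
\begin{equation}
 W\le\frac{4\ell}\alpha+\frac43U\le22\Gamma.
 \label{eq:total}
\end{equation}

\head{Closing the induction.}
By~\eqref{eq:total}, every group through step $t_0$ is included in $Y$. Let $X_k$
be the sum of the noises at steps before $k$. Then $\|X_k\|\le1$ for
$k\le t_0+1$. Subtracting~\eqref{eq:aux} from~\eqref{eq:ema} and summing over steps
gives, for $t=t_0+1$,
\[
 \theta_t-\tth_t=\sum_{s<t}(1-\beta^{t-s})(X_{s+1}-X_s)
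 =(1-\beta)\sum_{k=1}^t\beta^{t-k}X_k.
\]
The coefficients on the right are nonnegative and sum to at most one. This
proves~\eqref{eq:induction} for $t_0+1$. The remaining claims of the lemma
are~\eqref{eq:stored} and~\eqref{eq:total} at $t_0=T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
On the event of Lemma~\ref{lem:weights}, \eqref{eq:increment}
and~\eqref{eq:conserve} give, for $t\le T$,
\[
 |z_j(\theta_t)-z_j(\theta_0)|
 \le1+\sum_i\overline K_{ji}\sum_{s<T}c_i(s)\le1+22\Delta\Gamma.
\]
Since $\Delta\Gamma\ge\ell\ge1$, this is at most $23\Delta\Gamma$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:solve} and Corollary~\ref{cor:cost}}
\label{app:solve}
\begin{proof}[Proof of Theorem~\ref{thm:solve}]
We work on the event of Lemma~\ref{lem:weights}. We show that a prompt supplies
weight when its log-odds are near zero, and that this weight moves the next set of
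prompts. Note that $H=\alpha^2Q/\Delta$, and define
\[
 a=\frac{\alpha Q}{4200\Delta},\qquad
 V=\frac{13\Delta Q}M,\qquad
 v=\frac{\alpha a}{4M}=\frac H{16800M},\qquad
 D'=D+7\kappa Q.
\]
Conditions~\eqref{eq:conditions} give $\kappa Q\le H/(CR)$ and
$\nu\le\alpha Q/(C\Delta)\le\min\{a,Q/16\}$. Hence $u_i(t)\le13Q$ for all $i$ and
$t<T$. Also $M=\alpha nQ^2/\eta\ge\alpha Q^2/\nu\ge C\Delta Q$, so $v\le V\le1$.
By~\eqref{eq:increment}, each $\tz_j$ changes by at most $V$ per step and decreases
by at most $13\kappa Q/M$ per step. As $T\le M/2$,
\begin{equation}
 \tz_j(t)\ge-D'\qquad\text{for }j\in S_R,\ t\le T.
 \label{eq:floor}
\end{equation}

\head{A prompt near zero supplies weight.}
Call prompt $i$ \emph{charged} at step $t$ if $\sum_{s\le t}c_i(s)\ge a$. Suppose
$|\tz_i(s)|\le1$ and $s'=s+\lfloor1/V\rfloor<T$. The interval $\{s,\ldots,s'\}$ has
at least $1/V$ steps, and at each of them $|\tz_i|\le2$ and $|z_i|\le3$. The lower
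bound in~\eqref{eq:window} and $104e^3<2100$ give
\begin{equation}
 \sum_{k=s}^{s'}c_i(k)\ge\frac\eta{8e^3nV}-\nu
 =\frac{\alpha Q}{104e^3\Delta}-\nu\ge a.
 \label{eq:charge}
\end{equation}
So $i$ is charged at step $s'$ and at all later steps.

\head{Charged prompts move their neighbors.}
For $k\le T$, we have $\beta^k\ge1-k/M\ge1/2$. A prompt charged at step $t<T$
therefore has $u_i(t)\ge a/2$. Suppose all prompts in $S_k$ are charged at step
$t$. For every $j$ with $\sum_{i\in S_k}K_{ji}^+\ge\alpha$, \eqref{eq:increment}
gives
\begin{equation}
 \tz_j(t+1)-\tz_j(t)\ge\frac{\alpha a/2-13\kappa Q}M\ge v.
 \label{eq:push}
\end{equation}
The last inequality uses $13\kappa Q\le13H/C\le\alpha a/4$. This applies to all
$j\in S_{k+1}$. For $j\in S_k$, the required sum is at least $K_{jj}\ge\alpha$.

\head{Induction over the reachable sets.}
Let $L=\lceil(D'+2)/v\rceil\le(D'+3)/v$. We have $vT\ge H/33600-1$ and
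\[
 (R+2)(D'+3)+2\le14RD+21R\kappa Q\le35H/C.
\]
Together these imply
\begin{equation}
 vT-(R+2)(D'+3)-1\ge10^{-5}H.
 \label{eq:time}
\end{equation}
In particular, $(R+1)L<T$.

We claim that, for $0\le k\le R$, all prompts in $S_k$ are charged at step
$(k+1)L$. For $k=0$, this follows from~\eqref{eq:charge} with $s=0$. Suppose it
holds for some $k<R$, and take $j\in S_{k+1}$. By~\eqref{eq:floor}
and~\eqref{eq:push}, $\tz_j$ is nonnegative at step $(k+1)L+\lceil D'/v\rceil$. Let
$s$ be the first step with $\tz_j(s)\ge-1$. Since $\tz_j(0)\le1$ and increments are
at most one, $|\tz_j(s)|\le1$. Moreover,
\[
 s+\lfloor1/V\rfloor\le(k+1)L+D'/v+1+1/v\le(k+2)L.
\]
Thus~\eqref{eq:charge} proves the claim for $k+1$.

From step $(R+1)L$ on, \eqref{eq:push} holds for every $j\in S_R$. Hence
\[
 z_j(\theta_T)\ge\tz_j(T)-1\ge-D'+v\big(T-(R+1)L\big)-1\ge10^{-5}H,
\]
where the last inequality uses~\eqref{eq:time}. This final step needs
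only~\eqref{eq:floor}, \eqref{eq:push} and the Lipschitz bound for $z_j$. It
therefore also covers the held-out prompts described in Section~\ref{sec:small}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Set $H=CH_\epsilon$ and $\rho=n\Delta^2H^2/\alpha^3$, so that
$Q=\Delta H/\alpha^2$. For a number $\bar\ell\ge2$ fixed below, define
\[
 \frac1h=\bar\ell\Big[\frac{2C\alpha}H+\sigma
 +22\sigma^2n\Big(\frac{\bar\ell}\alpha+2Q\Big)\Big],\qquad
 \eta=hB,\qquad M=\frac\rho\eta.
\]
Since $B\le n$, we have $M\ge2$. The run uses $N\le G\rho/(2h)$ rollouts. This is
bounded by a polynomial in $G,n,H,\Delta,\sigma,1/\alpha$ and $\bar\ell$.
Consequently $\ell\le\bar\ell$ holds for
\[
 \bar\ell=C'\log\frac{GnH(1+\Delta)(1+\sigma)}{\alpha\delta}
\]
with a sufficiently large universal constant $C'$. It follows that
$\nu\le2h\bar\ell\le H/(C\alpha)\le Q$ and $\Gamma\le\bar\ell/\alpha+2Q$. Thus
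\eqref{eq:small} and~\eqref{eq:conditions} hold, and Theorem~\ref{thm:solve} gives
$z_j(\theta_T)\ge\log(1/\epsilon)$ on $S_R$.

Finally, $1/\alpha\le H/\alpha\le Q$ and $2\sigma\le\alpha/H+\sigma^2H/\alpha$. So
$1/h=\widetilde O(\alpha/H+\sigma^2nQ)$, and substituting into
$N\le G\rho/(2h)$ gives the stated bound.
\end{proof}

\section{Proofs of Proposition~\ref{prop:memory}, Theorem~\ref{thm:lower} and
Corollary~\ref{cor:threshold}}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:memory}]
In each method, $d_{t,f}$ is a nonnegative combination of
$g_{0,f},\ldots,g_{t,f}$. The coefficients agree for coordinates with the same
gradient history. This gives (i) and (ii). In (a), $g_{t,f}=0$ implies $d_{t,f}=0$,
which is (iii) with $M=0$. In (b), $g_{k,f}=0$ implies
$|d_{k,f}|\le\beta|d_{k-1,f}|$ for $k\ge1$, and we sum a geometric series.

For (c), let $\lambda_k(\beta)=1-1/(1+\beta+\cdots+\beta^k)$. This is increasing in
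$\beta$ and at most $\beta$. If $g_{k,f}=0$ with $k\ge1$, Adam's bias-corrected
moments are multiplied by $\lambda_k(\beta_1)$ and $\lambda_k(\beta_2)$. For any
positive stabilizer in the denominator, the size of the step is multiplied by at
most $\lambda_k(\beta_1)/\sqrt{\lambda_k(\beta_2)}\le\sqrt{\beta_1}$. Now use
$1/(1-\sqrt{\beta_1})\le2/(1-\beta_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first remove exponentially unlikely responses. We then bound the probability
that training branches at a vertex, and count the prompts it can affect.

\head{A modified process.}
Set $\Lambda=D/8$. Whenever a group is drawn for a prompt with
$|z_i(\theta_t)|>\Lambda$, replace all its responses by the more likely response.
Each rollout is changed with conditional probability at most $e^{-\Lambda}$. The
original and modified processes can therefore be coupled to agree except with
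probability $Ne^{-\Lambda}$. We analyze the modified process.

Say that a prompt \emph{fires} at a step if it produces a mixed group, and that it
is \emph{active} if it ever fires. A prompt can fire only when $|z_i|\le\Lambda$.
By Proposition~\ref{prop:group}, $g_{t,f}\ge0$, with strict inequality exactly when
an endpoint of $f$ fires at step $t$. By Definition~\ref{def:memory}(i), all
parameters and all log-odds are nondecreasing in time.

Let $j$ have parent $i$. Up to and including the first step at which $i$ or a
vertex in the subtree of $j$ fires, all edges meeting that subtree have parameter
zero. Its vertices then have log-odds at most $-D/2<-\Lambda$ and cannot fire. Thus
$j$ can first fire only strictly after $i$ has fired. If $i$ is not active, $z_j$
keeps its initial value.

\head{A parent stops firing before its children start.}
Fix a vertex $i$ with left child $j_1$ and right child $j_2$, joined to it by edges
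$f_1$ and $f_2$. Let $\tau$ be the first step at which $j_1$ or $j_2$ fires, with
$\tau=\infty$ if neither does. Before $\tau$, the edges $f_1$ and $f_2$ have the
same gradients. By Definition~\ref{def:memory}(ii), for $t\le\tau$ we may write
$\theta_{t,f_1}=\theta_{t,f_2}=\sqrt3\,x_t$. The other edges at $j_1$ and $j_2$ are
still zero, so
\begin{equation}
 z_{j_1}(\theta_t)=x_t-4\Lambda,\qquad z_{j_2}(\theta_t)=x_t-8\Lambda
 \qquad(t\le\tau).
 \label{eq:children}
\end{equation}
Suppose $t\le\tau$ and $x_t>\Lambda$. Then $i$ fired before $t$. At its first
firing, $x=0$ and $z_i\ge-\Lambda$. Monotonicity gives
$z_i(\theta_t)\ge-\Lambda+2x_t>\Lambda$. We conclude that
\begin{equation}
 t\le\tau\text{ and }x_t>\Lambda
 \quad\Longrightarrow\quad
 \text{$i$ is active and does not fire at any step $\ge t$.}
 \label{eq:silent}
\end{equation}

\head{Activating both children requires speed.}
Suppose both children are active. If $j_2$ fired at $\tau$,
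then~\eqref{eq:children} would give $x_\tau\ge7\Lambda$ and
$z_{j_1}(\theta_\tau)\ge3\Lambda$, so $j_1$ could never fire. Hence $j_1$ fires at
$\tau$, we have $3\Lambda\le x_\tau\le5\Lambda$, and $j_2$ first fires at some
$\tau'>\tau$. At step $\tau'$ the other edges at $j_2$ are still zero, so
$\theta_{\tau',f_2}\ge7\sqrt3\,\Lambda$.

Take any $s\le\tau$ with $x_s>\Lambda$. By~\eqref{eq:silent}, coordinate $f_2$ has
zero gradient at steps $s,\ldots,\tau'-1$. Definition~\ref{def:memory}(iii) gives
\begin{equation}
 Md_{s,f_2}\ge\theta_{\tau',f_2}-\theta_{s,f_2}\ge2\sqrt3\,\Lambda.
 \label{eq:speed}
\end{equation}
For $M=0$, the choice $s=\tau$ gives a contradiction. In that case at most one child
is active, however prompts are selected.

\head{The probability of branching.}
Now let $M>0$, let prompts be sampled uniformly, and set $v=2\Lambda/M=D/(4M)$.
Call a step $t$ of the run \emph{fast} if $t\le\tau$, $x_t>\Lambda$, and
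$x_{s+1}-x_s\ge v$ for all $s<t$ with $x_s>\Lambda$. Whether $t$ is fast is
determined before its batch is drawn. The values of $x_t$ at distinct fast steps
differ by at least $v$. By~\eqref{eq:silent}, fast steps occur only if $i$ is
active.

If both children are active, \eqref{eq:speed} shows that $\tau$ is fast, and $j_1$
fires at that step. By Proposition~\ref{prop:group} and~\eqref{eq:children}, the
conditional probability that $j_1$ fires at a fast step $t$ is at most
$(B/n)\varphi(x_t-4\Lambda)$, where $\varphi(x)=\min\{1,Ge^{-|x|}\}$. Since
$\int\varphi=2\log(eG)$, \eqref{eq:separated} gives
\begin{align*}
 \Prob(j_1\text{ and }j_2\text{ are active})
 &\le\frac Bn\,\E\sum_{t\text{ fast}}\varphi(x_t-4\Lambda)\\
 &\le\frac Bn\Big(2+\frac{8M\log(eG)}D\Big)\Prob(i\text{ is active})
 \le q\,\Prob(i\text{ is active}),
\end{align*}
where $q=10(B/n)\lceil M/D\rceil\log(eG)$. The final bound also holds for $M=0$,
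with $q=0$.

\head{Counting affected prompts.}
A child is active only if its parent is, so
\[
 \Prob(j_1\text{ is active})+\Prob(j_2\text{ is active})
 \le(1+q)\,\Prob(i\text{ is active}).
\]
The expected number of active vertices at depth $k$ is thus at most $(1+q)^k$.
Apart from the root and the children of active vertices, every prompt keeps success
probability at most $e^{-D/2}$. Returning to the original process,
\[
 \E\Big[\max_tJ(\theta_t)\Big]
 \le\frac1n\Big(1+2\sum_{k=0}^{R-1}(1+q)^k\Big)+e^{-D/2}+Ne^{-D/8}.
\]
For $q=0$, the expression in parentheses is $2R+1$. Under the second hypothesis of
the theorem, $q\le2/5$, and the expression is at most
$5(7/5)^R\le5\cdot2^{R/2}\le5\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
For (a), the hypotheses give $25B(M/D+1)\log(eG)\le n$. By
Theorem~\ref{thm:lower}, the expected accuracy is at most $1/4+2Ne^{-D/8}$. This is
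less than $1/2$ unless $N\ge e^{D/8}/8$.

For (b), apply Theorem~\ref{thm:solve} with $\delta=0.01$, $H=CRD$,
$\rho=108nH^2$ and $\eta=\rho/M$. Since $\sigma=\kappa=0$, only the condition
$\nu\le3H/C$ remains to be checked. As $B\le n$,
\[
 \nu\le\frac{216nH^2\ell}{MB},\qquad\ell\le\log\big(200n(MBG)^2\big).
\]
The condition therefore holds whenever $MB\ge C''nH\log(nHG)$, for a sufficiently
large universal constant $C''$. Since $R\le\log_2n$, this gives the stated
$M_\star$. The theorem then yields $z_i(\theta_T)\ge100$ for every prompt, using at
most $MBG/2$ rollouts.
\end{proof}
\end{document}
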